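# Can We Tell Who Won? One-Way Functions and the Average-Case Hardness of Max Discovery from Adaptive Votes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guo, Parameswaran and Garcia-Molina proved that it is NP-hard to find the object most likely to be the maximum, given noisy pairwise votes. Their theorem and its later refinements let an adversary write the answers. We ask whether the problem stays hard when the answers come from the model itself. The true order is uniformly random, each vote is independently correct with a fixed rational probability $p\in(1/2,1)$, and a polynomial-time procedure adaptively chooses only the questions. We show that some such procedure makes the problem hard if and only if one-way functions exist. If they do, there is a deterministic way to request $O(n\log n)$ votes on $n$ objects after which Maximum Likelihood finds the maximum with probability at least $1-n^{-c}$, while every polynomial-time algorithm succeeds with probability at most $n^{-c}$. Here $c>0$ depends only on $p$. Under the same assumption, we prove a gap of the same size for selecting additional votes.

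## 1. INTRODUCTION

Suppose a database holds many photographs of a restaurant and must display the best one. It can show two photographs to a worker and ask which is better. Workers sometimes err, so the system gathers many such *votes*, usually in batches, each chosen after the previous answers arrive. Guo, Parameswaran and Garcia-Molina [10] isolated two tasks that the system then faces:

- *Judgment Problem*: name the maximum, using whatever votes have been collected.
- *Next Votes Problem*: spend a given budget on the most useful further votes.

Their main theorem says that the optimal, Maximum Likelihood (ML), solution of the Judgment Problem is NP-hard to compute. The proof takes a worker error rate below $1/n!$ and a set of votes containing directed cycles. Workers that accurate would almost never produce a cycle. Later work extended the hardness to shortlists [22] and to every fixed noise level [2], but the answers are still written by the reduction. These results leave open whether an efficient heuristic can match ML on the evidence that the modeled crowd actually produces. Section 4 discusses earlier work further.

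We settle this question for adaptively collected votes. For every fixed rational worker accuracy $p\in(1/2,1)$, there is a constant $c>0$ for which we prove the following.

- If one-way functions exist, an efficient deterministic procedure requests $O(n\log n)$ votes after which ML is right with probability at least $1-n^{-c}$. Every efficient algorithm is right with probability at most $n^{-c}$, even if it is allowed $n^c$ guesses (Theorem 1).
- The assumption, which is stronger than $\mathrm P\ne\mathrm{NP}$, is necessary. If any efficient procedure creates even an inverse-polynomial gap between ML and all efficient algorithms, then one-way functions exist (Theorem 1).
- If there is a pseudorandom generator in $\mathrm{NC}^1$, eight batches of polynomially many votes create the same gap (Theorem 2).
- If one-way functions exist, the Next Votes Problem is also hard on adaptively collected evidence, even when ML makes the final judgment (Theorem 3).

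Our procedure chooses its questions in order to cause difficulty. The results therefore limit algorithms that must handle whatever votes are at hand, which is the unstructured setting of [10]. A system that controls all of its questions can find the maximum efficiently [7].

## 2. JUDGMENT PROBLEM

### 2.1 Problem Setup

**Objects and Permutations:** There are $n$ objects, with independent qualities $q(o)$ uniform in $(0,1)$. Their order is thus a uniformly random permutation, as in [10]. We write $o>o'$ for $q(o)>q(o')$, and $[\cdot]$ for an indicator.

**Voting:** Fix a rational $p\in(1/2,1)$ and let $\theta=p/(1-p)$. A vote on a pair names the greater object with probability $p$, independently of other votes. Pairs may be repeated. A *selector* is an algorithm that, given $n$, submits batches of votes and sees the answers to each batch before choosing the next. Its *transcript* $\tau$ lists all requests and answers in order.

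**Goals:** A *judge* reads the transcript and names an object. It may depend on $p$ and on the selector.

> PROBLEM 1 (AVERAGE-CASE JUDGMENT). *Given the transcript of a fixed selector, name the maximum with the largest possible probability.*

**Conventions:** *Efficient* means probabilistic polynomial time, and *distance* means total variation distance. Constants may depend on $p$, and $n$ is sufficiently large. Random permutations and coins of rational bias can be sampled with exponentially small error, which we ignore. A polynomial-time function is *one-way* if every efficient algorithm finds a preimage of its value on a random $k$-bit input with probability $k^{-\omega(1)}$.

### 2.2 Maximum Likelihood

Given the earlier answers, a selector's next request does not depend on the true permutation $\pi$. Bayes' theorem therefore gives

$$P(\pi\mid\tau)\ \propto\ \theta^{-(\text{number of votes in }\tau\text{ that contradict }\pi)}. \tag{1}$$

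This is the posterior used in [10], and it depends only on the vote counts. ML names an object with the largest posterior probability of being the maximum. No judge, efficient or not, succeeds more often.

### 2.3 Computational Complexity

**Hardness of the Judgment Problem:** Our main result determines when efficient judges can keep up with ML.

THEOREM 1. *(Average-Case Hardness of Judgment) For every rational $p\in(1/2,1)$ there is $c>0$ such that the following are equivalent.*

*(a) One-way functions exist.*

*(b) There is an efficient deterministic selector, requesting $O(n\log n)$ votes, with two properties. First, ML names the maximum with probability at least $1-n^{-c}$ for all large $n$. Second, for every efficient algorithm that reads the transcript and lists at most $n^c$ objects, the list contains the maximum with probability at most $n^{-c}$ for all large $n$.*

*(c) There are an efficient selector and a constant $d$ such that, for every efficient judge and all large $n$, the judge's success probability is at least $n^{-d}$ below that of ML.*

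In case (b), an efficient algorithm reproduces the ML answer with probability at most $2n^{-c}$.

THEOREM 2. *(Hardness with Eight Batches) Suppose some pseudorandom generator is computable in polynomial-time uniform $\mathrm{NC}^1$. Then both properties in (b) hold for an efficient deterministic selector that submits at most eight batches of polynomially many votes.*

**Tools:** We use three published results.

FACT 1 [13]. *If one-way functions exist, there is a pseudorandom generator: a polynomial-time map $\Gamma$ from $k$ bits to $k+1$ bits whose output on a random seed no efficient algorithm distinguishes from uniform, except with advantage $k^{-\omega(1)}$.*

FACT 2 [14]. *Suppose one-way functions do not exist. For every polynomial-time function $f$ and positive polynomial $Q$, there is an efficient algorithm $\mathrm{Inv}$ such that, for infinitely many $N$ and uniform $u\in\{0,1\}^N$, the pairs $(u,f(u))$ and $(\mathrm{Inv}(f(u)),f(u))$ are within distance $1/Q(N)$.*

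FACT 3 [1]. *Given Boolean formulas for the output bits of a function $\Phi(v)$, one can construct in polynomial time a function $\hat\Phi(v,\rho)$ in which each output bit depends on at most four input bits. The value $\Phi(v)$ can be efficiently decoded from $\hat\Phi(v,\rho)$. For uniform $\rho$, the distribution of $\hat\Phi(v,\rho)$ can be efficiently sampled from $\Phi(v)$ alone.*

**Necessity of the Assumption:** Clearly (b) implies (c). The next implication is a standard use of Fact 2.

PROOF THAT (c) IMPLIES (a). Suppose one-way functions do not exist. Fix an efficient selector and a constant $d$, which we may take to be a positive integer. Put $\epsilon=n^{-d}/10$.

The permutation and transcript can be generated from $n^e$ random bits, for some integer $e\geq1$. On an $N$-bit input, let $f$ run this experiment with $n=\lfloor N^{1/e}\rfloor$ and output $(1^N,\tau)$. Apply Fact 2 with $Q(N)=10N^d$.

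Let the judge $J_N$ run $\mathrm{Inv}(1^N,\tau)$ polynomially many times, compute the maximum determined by each result, and name the most frequent one. For a length $N$ supplied by Fact 2, the law of each sampled maximum is within distance $\epsilon$ of the posterior, on average over $\tau$. All empirical frequencies are within $\epsilon$ of their means, except with exponentially small probability. So $J_N$ loses at most $4\epsilon+o(\epsilon)$ against ML.

Only polynomially many lengths $N$ correspond to a given $n$. Our judge estimates the success probability of each $J_N$ to within $\epsilon$, by simulating the experiment, and uses the best. For infinitely many $n$ it loses at most $6\epsilon+o(\epsilon)<n^{-d}$, so (c) fails. □

The restriction $p<1$ cannot be removed. At $p=1$, the posterior is uniform on the linear extensions of the votes. These can be sampled almost uniformly in polynomial time [17], so an efficient judge comes within any inverse polynomial of ML, for every selector.

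**Plan:** It remains to construct the selector. Section 2.4 uses votes to run a computation whose intermediate values nobody sees. Section 2.5 uses this computation to form many groups of equal size, one of which consists of the top objects. The index of that group is revealed only through a pseudorandom string, and every group then plays a tournament. Section 2.6 shows that ML can tell which tournament matters, while efficient judges cannot.

### 2.4 Hidden Computation with Votes

Let $\Lambda=\lfloor n^\alpha\rfloor$ and $\delta=\Lambda^{-5}$, where the small rational $\alpha>0$ is fixed in Section 2.5.

**Reliable Comparisons:** To *compare* two objects, we take the majority of $O(\log n)$ votes, which errs with probability at most $n^{-4}$. We make $O(n^2)$ comparisons in all. At a cost of $O(n^{-2})$ in distance, we assume from now on that the votes of each comparison are drawn conditioned on a correct majority. These votes then reveal only the outcome, and they can be efficiently generated from it. Votes that are not part of a comparison remain ordinary noisy votes.

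**Cells:** Set aside two disjoint sets of $\lfloor\sqrt n\rfloor$ objects, the *ruler* and the *workshop*. Sort the ruler by comparing all pairs. Let the *markers* $t_1,t_2,t_3,t_4$ be its members at quantiles $\delta,\ 2\delta,\ 1-2\delta,\ 1-\delta$.

The ruler is *good* if the quality of each marker is within $n^{-1/5}$ of its quantile. By Hoeffding's inequality, this fails with probability $\exp(-\Omega(n^{1/10}))$. For the rest of this subsection, fix the qualities of a good ruler, and put

$$I_1=(0,q(t_1)),\quad I_2=(q(t_1),q(t_2)),\quad I_3=(q(t_3),q(t_4)),\quad I_4=(q(t_4),1).$$

A *cell* $u$ is a pair $(u^-,u^+)$ of workshop objects. It *holds 0* if their qualities lie in $I_1\times I_2$, and it *holds 1* if they lie in $I_3\times I_4$. Cells that hold values support two operations.

- To *read* $u$, compare $u^-$ with $t_2$. This reveals the value.
- To *match* $u$ and $v$, compare $u^-$ with $v^+$, and $v^-$ with $u^+$. We have $u^->v^+$ exactly when $u$ holds 1 and $v$ holds 0. So a match reports only "equal" if the values agree, and it reveals both values otherwise.

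An *ideal triple* consists of three cells holding $(a_1,a_2,\mathrm{NAND}(a_1,a_2))$, with $(a_1,a_2)$ uniform. We obtain triples by waiting for a suitable pattern of worker errors.

LEMMA 1. *(Triples) For every constant $C\geq 1$ there is $C'=C'(C,p)$ such that the following holds when $\alpha\le 1/(5C+30)$. There is a batch of $O(\log\Lambda)$ votes, on three fresh cells and the markers, with a designated list of answers that occurs with probability at least $\Lambda^{-C'}$. Conditioned on these answers, the contents of the cells are within distance $\Lambda^{-C}$ of an ideal triple.*

PROOF. Call $u^-$ *at home* if its quality is in $I_1\cup I_3$, and $u^+$ at home if its quality is in $I_2\cup I_4$. The indicators of not being at home are

$$\begin{aligned}\mathrm{out}(u^-)&=[u^->t_1]-[u^->t_3]+[u^->t_4],\\ \mathrm{out}(u^+)&=1-[u^+>t_1]+[u^+>t_2]-[u^+>t_4].\end{aligned}$$

For the cells $u_1,u_2,u_3$, put $X_i=[u_i^->t_2]$, $Y_i=[u_i^+>t_2]$ and $P_{ij}=X_i-[u_i^->u_j^+]$. When all six objects are at home, $P_{ij}=X_iY_j$. Define

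$$\begin{aligned}Q&=P_{12}+2P_{13}+2P_{23}-2X_1-2X_2-3X_3+3,\\ D_i&=X_i+Y_i-2P_{ii},\\ E&=Q+16\sum_i D_i+200\sum_i\big(\mathrm{out}(u_i^-)+\mathrm{out}(u_i^+)\big).\end{aligned}$$

We always have $|Q|\le15$ and $D_i\ge-2$. There are three cases.

- If some object is not at home, then $E\ge200-15-96\ge1$.
- If all are at home, then $D_i=(X_i-Y_i)^2$. So if some cell holds no value, $E\ge16-15=1$.
- If all three cells hold values, then $E=Q$. This equals 0 on $001,011,101,110$, equals 3 on $000$, and equals 1 on $010,100,111$.

Thus $E=0$ on the four NAND configurations, and $E\ge1$ everywhere else.

Using $[o>o']=1-[o'>o]$, write $E$ as a constant plus $\sum_j k_j[o_j>o_j']$, where the $k_j$ are fixed positive integers. Let $s=O(\log\Lambda)$ be the least integer with $\theta^{-s}\le\delta^6\Lambda^{-C-1}$. For each $j$, request $sk_j$ votes on $\{o_j,o_j'\}$, and designate the answers in which all of them favor $o_j'$.

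Given the qualities, the designated answers have probability

$$\prod_j p^{sk_j}\,\theta^{-sk_j[o_j>o_j']}.$$

This is proportional to $\theta^{-sE}$. It is also at least $(1-p)^{s\sum_jk_j}$, which is at least $\Lambda^{-C'}$ for a suitable $C'$.

Each NAND configuration has prior probability $\delta^6(1\pm O(n^{-1/5}/\delta))$. After weighting by $\theta^{-sE}$, all other configurations together have mass at most $\theta^{-s}$. The distance from an ideal triple is therefore $O(n^{-1/5}\Lambda^5+\Lambda^{-C-1})\le\Lambda^{-C}$. □

LEMMA 2. *(Wiring) Consider a circuit with $k$ inputs and $s$ NAND gates. Given $k+s$ independent ideal triples, there is a batch of matches that all report "equal" with probability $4^{-s}$. Conditioned on this event, designated cells hold the values of all wires on a uniformly random input.*

PROOF. Assign a triple to each input and each gate. Represent an input by the first cell of its triple, and a gate's output by the third. Match the first two cells of each gate with the cells representing the wires that feed it.

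Fix the input values. By induction in topological order, exactly one of the $4^s$ assignments to the gates' first two cells passes all matches, and this assignment evaluates the circuit correctly. The probability of passing is thus the same for every input. □

**Stored Bits:** Lemma 2 is affordable only for circuits of logarithmic size. To go further, we protect bits against failed matches. A *sharing* of a bit $v$ consists of $m$ cells whose values are uniform subject to having XOR equal to $v$. We call such a bit *stored*. Different sharings are always independent given the bits they store.

To *open* a sharing, read all its cells. To *join* two sharings, match their cells position by position. We use four kinds of independent *packets*:

- A *coin packet* is a sharing of a uniform bit.
- A *copy packet* consists of three sharings of one uniform bit.
- A *gate packet*, for a Boolean function $f$ of $k\le4$ bits, consists of sharings of uniform bits $a_1,\dots,a_k$ and of the $2^k$ bits $f(a\oplus e)$, $e\in\{0,1\}^k$.
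- A *probe packet* consists of a cell holding a bit $z$ and a sharing of $z$, where $P(z=0)=\lambda^{-4}$. Here $\lambda\le\Lambda^{1/20}$ is a power of two fixed in Section 2.5.

Each packet is the output of a NAND circuit of size $O(m+\log\Lambda)$ on uniform inputs. For a probe packet, take $z$ to be the OR of $4\log_2\lambda$ inputs.

LEMMA 3. *(Private Evaluation) Let $\Phi(z,\rho)$ be a circuit of size $S$ and depth $D$. Its gates are arbitrary functions of at most four bits, fan-out is unrestricted, and its outputs are gates that feed no other gate. Suppose we have unused sharings of the bits of $z$, and $O(S)$ unused packets of each type. Then in $2D+1$ batches a deterministic selector learns $\Phi(z,\rho)$ for a fresh uniform $\rho$. There is an efficient algorithm $\mathrm{Sim}$ such that, conditioned on any $(z,\rho)$, the answers are within distance $O(S2^{-m})$ of $\mathrm{Sim}(\Phi(z,\rho))$.*

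PROOF. Consider a join of unused sharings of $v$ and $v'$. It reveals their coordinatewise XOR $\Delta$, together with the first sharing at the positions where $\Delta$ is 1. The vector $\Delta$ is uniform with parity $v\oplus v'$, and it is independent of the first sharing. Unless $\Delta$ is all ones, only a proper subset of that sharing is revealed, and any proper subset is uniform.

So a join reveals $v\oplus v'$, which we call its *result*, and its answers can be simulated from the result within distance $2^{1-m}$. An opening can be simulated exactly from the stored bit. We will use each sharing at most once.

Represent each wire by a stored bit and a public offset whose XOR is the wire's value. The bits of $\rho$ come from coin packets. We alternate two batches, $D$ times each.

*Copying.* To make $J$ copies of a newly available stored bit $v$, take copy packets with values $a_1,\dots,a_J$. Join $v$ with the first sharing of $a_1$. For $j<J$, join the second sharing of $a_j$ with the first sharing of $a_{j+1}$. The results determine every $v\oplus a_j$, so the third sharings represent the wire with known offsets.

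*Gates.* For a gate $f$ with input values $v=(v_1,\dots,v_k)$, take a gate packet and join a copy of the $i$th input with the sharing of $a_i$. The results and offsets determine $e=v\oplus a$. The packet's sharing indexed by $e$ stores $f(a\oplus e)=f(v)$, so it represents the output with offset zero.

A last batch opens the outputs.

Each join result is masked by a fresh uniform bit $a_j$ or $a_i$. Conditioned on $(z,\rho)$, the results are therefore independent and uniform. They also determine which sharings are used. $\mathrm{Sim}$ draws the results at random, simulates the $O(S)$ joins from them, and simulates the openings from $\Phi(z,\rho)$. □

### 2.5 The Selector

Let $\Gamma$ be a pseudorandom generator, as given by Fact 1 or by the hypothesis of Theorem 2.

**Supplies:** The circuit that we evaluate below has size $\Lambda^{O(1)}$, with an absolute constant in the exponent. Choose an absolute constant $C_0\ge4$ such that $L=\Lambda^{C_0}$ bounds both its size and the number of packets of each type required. Put $m=\lceil\log_2(\Lambda L)\rceil$.

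We make $L$ packets of each of the finitely many types. By Lemma 2, one attempt at a packet uses $O(\log\Lambda)$ triples and succeeds with probability at least $\Lambda^{-C_1}$, for some constant $C_1$. Allot $\Lambda^{C_1+1}$ attempts to each packet, and use the first that succeeds. This requires at most $\Lambda^{C_2}$ triples, for some constant $C_2$.

Next, apply Lemma 1 with $C=C_2+1$. Allot $\Lambda^{C'+1}$ attempts on disjoint objects to each triple, and again use the first that succeeds.

None of these constants depends on $\alpha$. Fix $\alpha$ so small that Lemma 1 applies, the workshop has enough objects, and the $\Lambda^{O(1)}$ comparisons in Steps 3–6 below number at most $n$.

**Screening:** Let $r=O(\log n)$ be the least integer with $\theta^{(2p-1)r}\ge n/\Lambda^2$. To *screen* an object $y$ against an object $h$, request $r$ votes on the pair. Let the *margin* $M_y$ be the number of votes for $y$ minus the number against it. *Keep* $y$ if

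$$n/\Lambda^3\le\theta^{M_y}\le n/\Lambda. \tag{2}$$

If $y>h$, the mean of $M_y$ is $(2p-1)r$, and (2) allows a deviation of $\log_\theta\Lambda-O(1)=\Omega(\log n)$ on either side. By Hoeffding's inequality, such a $y$ is discarded with probability at most $n^{-\beta}$, for some $\beta=\beta(p,\alpha)>0$.

Fix a positive rational $\gamma\le\min(\alpha/21,\beta/4)$. Let $\lambda$ be the largest power of two not exceeding $n^\gamma$, and put

$$G=2^\ell=\lambda^8,\qquad c=\gamma/2.$$

Then $\lambda^{20}\le\Lambda$ and $n^{-\beta}\le\lambda^{-4}$. The constant $c$ depends only on $p$.

**Hiding an Index:** Let $k=\lfloor n^\kappa\rfloor$. For $g\in\{0,1\}^\ell$, the random string $\mathrm{Com}(g)$ has $k$ independent blocks of $k+1$ bits for each bit $g_i$. The blocks are outputs of $\Gamma$ if $g_i=1$, and uniform if $g_i=0$. Choose the rational $\kappa>0$ so small that $\mathrm{Com}$ has a circuit of size at most $\Lambda$.

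An unbounded decoder can recover $g$: it declares $g_i=1$ when all $k$ blocks lie in the range of $\Gamma$. It errs with probability at most $\ell2^{-k}$.

On the other hand, for uniform $g$, the usual hybrid argument shows that efficient algorithms distinguish $(g,\mathrm{Com}(g))$ from a uniform string with advantage only $n^{-\omega(1)}$. It is harmless that polynomially many $n$ share one seed length, since a distinguisher for $\Gamma$ can estimate the advantage at each such $n$ by sampling and use the best.

**The Procedure:** Set aside a *pool* of $\lfloor n/\lambda^2\rfloor$ further objects. All remaining objects form the *field*. The selector stops early if a supply runs out or if comparisons are inconsistent.

1. Sort the ruler. Find the greatest pool object $h$ by a sequential scan.
2. In one batch, make all attempts at triples and screen every field object against $h$. Stop if more than $\Lambda^4$ objects are kept.
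3. In one batch, make all attempts at packets.
4. Give each kept object $y$ a probe packet, whose cell $u_y$ holds a bit $z_y$. Compare $y$ with $u_y^-$, and call $y$ a *survivor* if it wins. For each margin value, split the survivors with that margin, in index order, into *columns* of $G$ objects, leaving fewer than $G$ over. The columns form a *table* with rows indexed by $\{0,1\}^\ell$. Write $z(i,j)$ for the probe bit of the object in row $i$ and column $j$.
5. Use Lemma 3 to evaluate the circuit $\Phi$ that draws a uniform $g\in\{0,1\}^\ell$ and outputs
$$T(i,j)=z(i\oplus g,\,j)\ \text{ for all }i,j,\qquad w=\mathrm{Com}(g).$$
6. For each $a\in\{0,1\}^\ell$, let the *group* $K_a$ consist of the objects at the positions $(i\oplus a,j)$ with $T(i,j)=1$. In one batch, compare all pairs within each group.

Each $T(i,j)$ has a formula of size $O(G)$, so $\Phi$ has size $O(\Lambda^5)$. The selector is deterministic and efficient, and it requests $O(n\log n)$ votes. The "random" inputs of $\Phi$, including $g$, are functions of the unknown qualities.

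**The Eight-Batch Variant:** Suppose $\Gamma$ is in $\mathrm{NC}^1$. Choose $\kappa$ so that each bit of $\mathrm{Com}$ also has a formula of size at most $\Lambda$. In Step 1, compare all pairs in the pool, in the same batch as the ruler.

In Step 5, evaluate the depth-one circuit $\hat\Phi$ of Fact 3, which has size $\Lambda^{O(1)}$, and decode $(T,w)$. Composing the simulators of Fact 3 and Lemma 3 again simulates the answers from $(T,w)$. The six steps now take $1+1+1+1+3+1=8$ batches. The analysis below applies to both variants.

### 2.6 Analysis

Call a field object *high* if it is greater than $h$, and *low* otherwise. Let $H$ be the set of high objects, and let $x=1-q(h)$. The *frame* consists of the qualities of the ruler and the pool. It is *good* if the ruler is good and $\lambda/n\le x\le\lambda^3/n$. Since

$$P(x<\lambda/n)\le1/\lambda,\qquad P(x>\lambda^3/n)\le e^{-\lambda/2},$$

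the frame is good with probability $1-O(1/\lambda)$. In a good frame, $h>t_4$.

**The Ideal Experiment:** We make three changes to the real experiment.

- After Step 2, the chosen triples receive fresh independent ideal values. Reads and matches are answered from these values.
- In Step 4, $y$ wins exactly when $y$ is high or $z_y=0$.
- In Step 5, we draw $g$ uniformly, compute $T$ and $w=\mathrm{Com}(g)$, and generate the answers by $\mathrm{Sim}(T,w)$.

LEMMA 4. *The joint law of the transcript and the qualities outside the workshop differs between the real and ideal experiments by distance $O(1/\lambda)$.*

PROOF. Fix a good frame. Given the answers of Step 2, the chosen triples are independent of one another and of the field, because the attempts share only the fixed markers. By Lemma 1, they can be coupled with ideal triples, with failure probability at most $\Lambda^{C_2}\Lambda^{-C_2-1}=1/\Lambda$.

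Now consider Step 4. A high object beats $u_y^-$ whichever value the cell holds. A low object between $t_2$ and $t_3$ beats it exactly when $z_y=0$. Screening depends on a quality only through whether it is high or low, so a kept low object has quality uniform in $(0,q(h))$. It lies outside the interval between $t_2$ and $t_3$ with probability $O(\delta)$. At most $\Lambda^4$ objects are probed, so the second change costs $O(1/\Lambda)$.

Finally, make the first two changes, and condition on the qualities outside the workshop, the transcript through Step 4, and the bits $z_y$. By Lemma 2, the sharings of the $z_y$ and the unused packets have their prescribed laws, since Step 4 depends on the packets only through the $z_y$. By Lemma 3, the third change costs $O(L2^{-m})=O(1/\Lambda)$. □

**The Posterior after Probing:** In the ideal experiment, fix the frame and a transcript through Step 4 in which the selector has not stopped. The prior and the likelihood both factor over field objects. Hence different field objects, together with their probe bits, are independent.

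A survivor with margin $M$ has one of the *labels* (high, 1), (high, 0) and (low, 0), where the second entry is $z_y$. A screening sequence with margin $M$ is $\theta^M$ times as likely for a high object as for a low one. So the three labels have probabilities proportional to

$$x\theta^M(1-\lambda^{-4}),\qquad x\theta^M\lambda^{-4},\qquad(1-x)\lambda^{-4}. \tag{3}$$

In particular, the labels within a column are identically distributed. Given all labels, the survivors' qualities are independent, uniform in $(q(h),1)$ for high objects and in $(0,q(h))$ for low ones.

Let $\mathcal E$ be the event that all of the following hold:

- the frame is good and the selector does not stop early;
- $\lambda/2\le|H|\le2\lambda^3$;
- every high object is in the table and has probe bit 1;
- no column contains two high objects.

Low survivors have probe bit 0. So on $\mathcal E$, each column of $T$ contains at most one 1, the groups are pairwise disjoint, and $K_g=H$.

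LEMMA 5. *In the ideal experiment, $P(\mathcal E)=1-O(1/\lambda)$.*

PROOF. Fix a good frame. A supply runs out with probability at most $\Lambda^{O(1)}e^{-\Lambda}$. The size of $H$ is binomial with mean between $0.9\lambda$ and $\lambda^3$, so it leaves the required range with probability $e^{-\Omega(\lambda)}$.

By (2) and the likelihood ratio $\theta^M$, a low object is kept with probability at most $\Lambda^3/n$. The expected number of kept objects is thus at most $\Lambda^3+\lambda^3$. By Markov's inequality, more than $\Lambda^4$ are kept with probability at most $2/\Lambda$.

The probability that some high object is discarded or receives probe bit 0 is at most $\lambda^3(n^{-\beta}+\lambda^{-4})\le2/\lambda$.

By (2) and (3), given the transcript through Step 4, each survivor is independently high with probability at most $\eta=2\lambda^7/\Lambda$. Fewer than $(r+1)G$ survivors are left out of the table, so one of them is high with probability at most $(r+1)G\eta$. The expected number of pairs of high objects sharing a column is at most $G\eta\cdot\mathbb E|H|\le2\lambda^{18}/\Lambda$. Both bounds are $O(1/\lambda)$. □

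**The Blind Experiment:** This is the ideal experiment with $w$ replaced by an independent uniform string. The change does not affect $\mathcal E$.

LEMMA 6. *In the blind experiment, conditioned on $\mathcal E$ and the entire transcript, $g$ is uniform.*

PROOF. Fix the frame, the transcript through Step 4, and which field objects outside the table are high. Let $Z(i,j)$ be the label at position $(i,j)$, and put $Z'(i,j)=Z(i\oplus g,j)$.

The labels are independent of one another and of $g$, and they are identically distributed within each column. Hence $Z'$ has the same law for every $g$, so it is independent of $g$. Both $T$ and the occurrence of $\mathcal E$ are determined by $Z'$ and the data we have fixed.

Now also fix a value of $Z'$ for which $\mathcal E$ holds. The answers in Step 5 are generated from $T$ and $w$, without reference to $g$. The groups are determined by $T$ and are disjoint.

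Whatever $g$ is, each group is entirely high or entirely low. The qualities in the table are independent, and within a group they are identically distributed. The orders within the groups are therefore independent and uniform, for every $g$. Step 6 reveals only these orders.

Thus the rest of the transcript has the same law for every $g$. Averaging over $Z'$ and the fixed data proves the lemma. □

LEMMA 7. *In the real experiment:*

*(i) The unbounded judge that decodes $g$ from $w$ and names the winner of $K_g$ finds the maximum with probability $1-O(1/\lambda)$.*

*(ii) If an efficient algorithm reads the transcript and lists at most $2\lambda^7$ objects, its list meets $H$ with probability $O(1/\lambda)$.*

PROOF. (i) In the ideal experiment, this judge names the greatest field object whenever $\mathcal E$ holds and decoding succeeds. By Lemmas 4 and 5, it does so in the real experiment with probability $1-O(1/\lambda)$. The field contains a $1-O(\lambda^{-2})$ fraction of the objects, so it contains the maximum with that probability.

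(ii) On $\mathcal E$, the list meets at most $2\lambda^7$ of the $G=\lambda^8$ disjoint groups, and $H=K_g$. By Lemmas 5 and 6, the list meets $H$ with probability $O(1/\lambda)$ in the blind experiment.

Given a pair $(g,w)$, we can efficiently run the ideal experiment with this pair in Step 5, since the experiment needs only the order of the qualities. We can then run the listing algorithm and test whether its list meets $H$. The pair $(g,\mathrm{Com}(g))$ yields the ideal experiment, and a uniform pair yields the blind one. The probabilities that the list meets $H$ in the two experiments therefore differ by $n^{-\omega(1)}$. Lemma 4 transfers the bound to the real experiment. □

PROOF OF THEOREM 2, AND THAT (a) IMPLIES (b). ML is at least as successful as the judge in Lemma 7(i). If the maximum is in the field, it belongs to $H$. So by Lemma 7(ii), an efficiently computed list of at most $n^c\le2\lambda^7$ objects contains the maximum with probability $O(1/\lambda)$.

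Since $\lambda>n^\gamma/2$ and $c=\gamma/2$, every $O(1/\lambda)$ bound is below $n^{-c}$ for large $n$. The main selector gives (b), and the eight-batch variant gives Theorem 2. □

## 3. NEXT VOTES PROBLEM

We now allow one more batch before the judgment. A *chooser* reads the transcript and picks that batch.

> PROBLEM 2 (AVERAGE-CASE NEXT VOTES). *Given the transcript of a fixed selector and a budget $b$, request $b$ further votes so that ML then names the maximum with the largest possible probability.*

### 3.1 Maximum Likelihood

The ML formulation of [10] picks the $b$ votes that maximize the expected posterior probability of the object that ML will name. By (1), this chooser is optimal for Problem 2. The final judgment is made by ML at no computational cost, so any hardness here comes from choosing the votes.

### 3.2 Computational Complexity

THEOREM 3. *(Average-Case Hardness of Next Votes) Let $p$ and $c$ be as in Theorem 1, and suppose one-way functions exist. There are an efficient deterministic selector requesting $O(n\log n)$ votes and a budget $b=b(n)\le n$ with the following properties.*

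*(i) After the optimal $b$ further votes, ML names the maximum with probability at least $1-n^{-c}$ for all large $n$.*

*(ii) After the $b$ votes of any efficient chooser, ML names the maximum with probability at most $n^{-c}$ for all large $n$.*

PROOF. Run Steps 1–5 of the selector, and let $b=\lambda^7$.

(i) An unbounded chooser decodes $g$ and compares all pairs in $K_g$, provided the budget allows it. By Lemmas 4 and 5, with probability $1-O(1/\lambda)$ this group has at most $2\lambda^3$ members, so $O(\lambda^6\log n)\le b$ votes suffice. Any remaining votes are spent arbitrarily. These comparisons are the only part of Step 6 used by the judge in Lemma 7(i). The optimal chooser, followed by ML, does at least as well.

(ii) The votes of an efficient chooser involve at most $2\lambda^7$ objects. By Lemma 7(ii), they avoid $H$ with probability $1-O(1/\lambda)$. Steps 1–5 contain no vote between two field objects.

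Let $H^*$ be the set of all objects greater than every pool object. A given ruler or workshop object belongs to $H^*$ with probability at most $\lambda^2/n$. So $H^*=H$ except with probability $O(\lambda^2/\sqrt n)=O(1/\lambda)$. Together with Lemmas 4 and 5, this shows that with probability $1-O(1/\lambda)$ we have $|H^*|\ge\lambda/2$ and no vote is between two members of $H^*$.

Condition on $H^*$ and on the order of the other objects. The order within $H^*$ is uniform. A transcript with no vote inside $H^*$ has the same probability under each of these orders. Given such a transcript, every member of $H^*$ is equally likely to be the maximum. Any judge therefore succeeds with probability at most $2/\lambda+O(1/\lambda)\le n^{-c}$. □

## 4. RELATED WORK

Selecting the object most likely to be the best goes back to Young [23]. Guo et al. [10] proved NP-hardness for both problems studied here. Procaccia et al. [22] proved NP-hardness of finding the shortlist most likely to contain the maximum. Azari Soufiani et al. [2] proved $\mathrm P^{\mathrm{NP}}_{\|}$-hardness at every fixed noise level in the Mallows model, whose posterior has the form (1). For the related Kemeny rule, Peters [21] and Madarasi [20] recently obtained hardness with three input rankings. All of these results concern exact optimization on worst-case answers. Ours concern answers drawn from the model and exclude even weak approximation, under an assumption that Theorem 1 shows to be necessary for the Judgment Problem.

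Particular ways of collecting votes admit efficient algorithms. Feige et al. [7] find the maximum when the algorithm chooses its own questions. Braverman and Mossel [5] compute the most likely ranking in polynomial time, with high probability, when every pair is voted on once. Their result shows that worst-case hardness in this model need not carry over to typical answers.

One-way functions have been used to prove hardness of other inference tasks. Gupta et al. [11] build such a function into the prior of a posterior sampling problem. Hardt and Ullman [12] use encryption within adaptive statistical queries. In our setting, the prior is uniform, each question compares two objects, and the selector has no secrets. The computation must therefore be assembled from the crowd's own errors.

Several ingredients are borrowed. Preparing small resources by repeated trials and consuming them to apply gates follows gate teleportation [9] and linear-optical quantum computing [18, 6]. Our join is a classical analogue of the encoded Bell measurement of Lee et al. [19]. XOR sharing as a protection against leakage is used by Ishai, Sahai and Wagner [15]. Gate packets are a form of Beaver's preprocessing [3] and of one-time truth tables [16]. The polynomial $Q$ in Lemma 1 is the standard quadratic penalty for a product [4], with the output negated. The string $\mathrm{Com}$ uses the familiar statistically distant but computationally indistinguishable distributions obtained from a generator [8].

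## 5. CONCLUSION

If one-way functions exist, then at every fixed rational accuracy $p\in(1/2,1)$, adaptively collected votes can identify the maximum almost certainly while efficient judges almost always miss it. Without one-way functions, no efficient selector can maintain even an inverse-polynomial gap for all large $n$. Under this basic cryptographic assumption, a guarantee that an efficient heuristic approaches ML must therefore depend on how the votes were collected.

Two questions remain open. Our exponent $c$ is small, and we have not determined the largest possible gap. Our construction also relies on adaptivity, and it does not show whether a single batch of votes can make the Judgment Problem hard on average.
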